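# Locating the Null Region in Nonparametric Functional Regression: A Minimax Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar response may depend on a random curve through only part of its domain. The rest of the domain, the null region, has been studied mainly in the functional linear model. We consider a differentiable regression functional with no linear, additive or index structure. The predictor is a fully observed Hölder curve with unknown law. Its covariance is ill-posed of degree at most $a$, and it satisfies Stein's identity up to a remainder of smoothness $r$ in time. The null region consists of well-separated intervals. The effect of the curve is detectable outside them and vanishes at their endpoints to exact order $\gamma$. The Lipschitz constant of this effect, as a function of the curve, vanishes there to order at least $p$.

Under these assumptions and moment conditions, the minimax risk for the endpoints has two regimes. If $\min(p,r)\ge\gamma$, it is of order $n^{-1/(2\gamma+2a+1)}$, as in the Gaussian linear submodel, although the regression functional admits at best a logarithmic rate. If $\min(p,r)<\gamma$, it lies between two negative powers of $\log n$. Given the class constants and an upper bound on $\gamma$, a two-stage procedure attains the first rate without knowing $a$ or $\gamma$.

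*Key words and phrases:* Domain selection, functional derivative, minimax rate, nonparametric functional regression, null region, Stein's identity.

## 1. Introduction

In the functional linear model, a response depends on a curve $X$ through $\int_0^1X(t)\beta(t)\,dt$. The sub-regions on which $\beta$ vanishes are the times at which the curve does not matter. Zhou, Wang and Wang (2013) proposed to locate this null region with the Dantzig selector and then refine it with a group SCAD penalty. Their aim was to find the ages at which body mass index is associated with later quality of life. Related methods are due to James, Wang and Zhu (2009), Hall and Hooker (2016), Park, Aston and Ferraty (2016) and Lin et al. (2017).

The scientific question does not involve linearity, and a linear fit can miss the answer entirely. For example, if $X$ is symmetric about zero and acts quadratically, the best linear slope is identically zero. We therefore consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, from

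$$Y=m(X)+e,\qquad E(e\mid X)=0. \tag{1.1}$$

Here $m$ is an unknown functional on $C[0,1]$ with derivative

$$m(x+u)=m(x)+\int_0^1\beta(x,t)u(t)\,dt+o(\|u\|_\infty).$$

The slope may now depend on the curve, as in Hall, Müller and Yao (2009). The **null region** $\mathcal T$ is the union of the nondegenerate closed intervals on which $\beta(x,\cdot)=0$ almost everywhere for every $x$.

There are reasons to expect $\mathcal T$ to be very hard to estimate. Minimax rates for $m$ are typically logarithmic (Mas (2012), Meister (2016)). Conditional independence cannot be tested without restrictions on the joint law (Shah and Peters (2020)). Lundborg, Shah and Peters (2022) obtain confidence intervals for a truncation point, but their test needs the product of two mean squared prediction errors to be $o(1/n)$. Logarithmic rates are far from meeting that requirement.

The closest earlier work is Poß et al. (2020). They use Stein's identity to locate finitely many points of impact under an unknown link. They assume nonzero average derivatives and a Gaussian or conditionally Gaussian predictor. In (1.1), the regression remains infinite-dimensional after $\mathcal T$ has been found, and its average derivative may vanish. We know of no earlier minimax rate for the null region in this setting.

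Under the conditions of Section 3, we show that there are two possibilities. Suppose that the dependence of the slope on the curve dies out at the boundary as fast as the slope does, and that the non-Gaussian part of the predictor is correspondingly smooth in time. Then $\mathcal T$ can be estimated at the linear-model rate. If either order is lowered by any amount, the minimax rate becomes logarithmic.

The positive result rests on a comparison of bias with signal. We stratify the subjects by coarse features of their curves and fit a linear slope in each stratum. The resulting biases do not tend to zero with $n$. However, we contrast each location with a neighboring stretch already found to be null, and this makes the biases shrink with the spatial scale as fast as the signal. A fixed stratification then keeps them below a fixed fraction of the signal at every scale, which is enough for bisection.

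Several ingredients are borrowed. Linear slopes as average derivatives go back to Brillinger (1983), and Zhu and Zeng (2006) use weights to avoid cancellation. Probe functionals are standard for change points in inverse problems (Goldenshluger, Tsybakov and Zeevi (2006)). Our slope estimator is the averaged recursion of Bach and Moulines (2013) and Dieuleveut and Bach (2016). One lower bound perturbs the design and the regression together, following Robins et al. (2009).

Section 2 gives the algorithm, Section 3 states the conditions and results, and Section 4 contains the proofs.

## 2. Algorithm for the Initial and Refinement Stages

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. We measure the effect of the curve in a direction $\psi$ by the seminorm

$$N(\psi)=E\,|\langle\beta(X,\cdot),\psi\rangle| .$$

It vanishes when $\psi$ is supported in $\mathcal T$.

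The inputs are the constants $L\ge1$ and $\ell\in(0,1/4]$ of Section 3, an integer $q\ge\max(\gamma,1)$, and a tolerance $\epsilon\in(0,1/2]$. Fix a nonnegative $\varphi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(u-j)=1$ for all $u$, so that $\int\varphi=1$. Put $\varphi_{s,\Delta}(t)=\varphi\{(t-s)/\Delta\}$.

**Stratified Slopes.** These steps produce an estimate of $N$.

**SS.1** Divide $[0,1]$ into $D=\lceil2\epsilon^{-L}\rceil$ equal cells, and let $\bar x_j$ be the average of $x$ over cell $j$. Define
$$H_k(x)=\prod_{j=1}^D\varphi(\bar x_j/\epsilon-k_j),\qquad k\in\mathcal K=\{k\in\mathbb Z^D:\max_j|k_j|\le\epsilon^{-2}+1\}.$$
The gradient $\nabla H_k(x)$ is the step function equal to $D\,\partial H_k/\partial\bar x_j$ on cell $j$.

**SS.2** Let $\hat c_k$ minimize $\sum_iH_k(X_i)(Y_i-c)^2$ over $|c|\le\bar c=4L\epsilon^{-2}$. Take $\hat c_k=0$ if all the weights vanish.

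**SS.3** For responses $Z_1,\dots,Z_n$, define a slope $\hat b(Z)$ as follows. For $i\le n'=\lfloor n/2\rfloor$, put $W_i=(X_{2i}-X_{2i-1})/\sqrt2$ and $V_i=(Z_{2i}-Z_{2i-1})/\sqrt2$. With $\lambda=1/(4L^2)$ and $g_0=0$, set
$$g_i=g_{i-1}+\lambda(V_i-\langle W_i,g_{i-1}\rangle)W_i,\qquad \hat b(Z)=\frac1{n'}\sum_{i=0}^{n'-1}g_i .$$

**SS.4** Compute
$$\hat b_k=\hat b\{(Y-\hat c_k)H_k(X)\}-\frac1n\sum_{i=1}^n(Y_i-\hat c_k)\nabla H_k(X_i),\qquad \hat N(\psi)=\sum_{k\in\mathcal K}|\langle\hat b_k,\psi\rangle| .$$

**Initial Null Region.** Put $h_j=2^{-j}\ell/20$, $M=\lceil32L^3(4/\ell)^q\rceil$ and $\Delta_j=h_j/M$.

**IN.1** Flag each $s\in\Delta_0\mathbb Z\cap[\Delta_0,1-\Delta_0]$ for which $\hat N(\varphi_{s,\Delta_0})>y_*=\Delta_0h_0^q/(4L)$.

**IN.2** Delete the flagged points from $[0,1]$. The initial null intervals are the closures of the remaining components that are longer than $\ell/2$.

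**Refinement of the Endpoints.** Endpoints equal to $0$ or $1$ are kept. We describe the steps for any other left endpoint $t_0$; right endpoints are treated by reflection. Put $c_1=2^{-q}/(2L)$, $c_2=2\cdot4^qL^2$ and $\eta=c_1/(4c_2)$. Repeat the following for $j=0,\dots,J-1$, where $J=\lceil\log_2n\rceil$.

**RE.1** Take as candidates the points $s\in\Delta_j\mathbb Z\cap[t_j-2h_j,t_j+h_j]$.

**RE.2** For each candidate, form the probe
$$\psi_s=\varphi_{s,\Delta_j}-Q_s\,\varphi_{t_j+3h_j/2,\;h_j/2}.$$
Here $Q_s$ is the unique polynomial of degree less than $q$ that makes $\psi_s$ orthogonal on $\mathbb R$ to all polynomials of degree less than $q$.

**RE.3** Let $t_{j+1}$ be the largest candidate with $\hat N(\psi_s)\ge\eta\max_{s'}\hat N(\psi_{s'})$.

The final estimate $\hat{\mathcal T}$ is the union of the intervals obtained on replacing each $t_0$ by its $t_J$, intersected with $[0,1]$.

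## 3. Asymptotic Properties

For $r>0$, the Hölder norm $\|u\|_{C^r}$ is the sum of the sup norms of $u,\dots,u^{(\lceil r\rceil-1)}$ and the Hölder constant of the last of these, with exponent $r-\lceil r\rceil+1$. For $r=0$ it is the sup norm. Extending functions by zero, put
$$\|u\|_{H^s}^2=(2\pi)^{-1}\int(1+\omega^2)^s|\hat u(\omega)|^2d\omega,$$
where $\hat u$ is the Fourier transform.

A functional $F$ on $C[0,1]$ is *regular* if its Fréchet derivative is represented by a continuous map $\nabla F$ into $L^2[0,1]$, and $|F(x)|+\|\nabla F(x)\|=O(1+\|x\|_\infty^2)$. Let $\Sigma$ be the covariance operator of $X$. Let $d(t)$ be the distance from $t$ to $\mathcal T$, with $d\equiv1$ if $\mathcal T$ is empty. An interval $I\subset[0,1]$ is *eligible* if its interior misses $\mathcal T$ and it either has an endpoint in $\mathcal T$ or has length $|I|\ge\ell/4$.

Fix $a>1/2$ and $\gamma,p,r\ge0$. We use the following conditions.

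$A_1$. $E\|X\|_{C^{1/L}}^8\le L$, $Ee^4\le L$, and $E\langle X-EX,g\rangle^4\le L\langle g,\Sigma g\rangle^2$ for all $g\in L^2$.

$A_2$. $\langle\psi,g\rangle^2\le L\|\psi\|_{H^a}^2\langle g,\Sigma g\rangle$ for all $\psi\in C_c^\infty(0,1)$ and $g\in L^2$.

$A_3$. There are a bounded operator $\Gamma$ on $L^2$ and a centered random function $U$, defined jointly with $X$, such that $E\|U\|_{C^r}^2\le L$ and, for every regular $F$,
$$\operatorname{cov}\{X,F(X)\}=\Gamma\,E\{\nabla F(X)+F(X)U\}.$$

$A_4$. $\mathcal T$ is a finite, possibly empty, union of closed intervals. Every component of $\mathcal T$ and of $[0,1]\setminus\mathcal T$ has length at least $\ell$.

$A_5$. $|m(0)|\le L$ and, for all $x,x'$ and almost all $t\notin\mathcal T$,
$$|\beta(x,t)|\le L\,d(t)^\gamma(1+\|x\|_\infty),\qquad |\beta(x,t)-\beta(x',t)|\le L\,d(t)^p\|x-x'\|_\infty .$$

$A_6$. Every eligible interval $I$ contains an interval $I'$ with $N(1_{I'})\ge|I|^{\gamma+1}/L$.

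Condition $A_2$ holds with $a=1$ for Brownian motion, and with $a=\nu+1/2$ for a Matérn process of smoothness $\nu$. It replaces the eigenvalue condition used in the supplement to Zhou, Wang and Wang (2013), where the Gram matrix of $k$ B-spline covariates has all its eigenvalues of order $n/k$. For evenly spaced knots and $E\|X\|^2<\infty$, the Cauchy–Schwarz inequality shows that the expected trace of that matrix is itself $O(n/k)$. That condition is therefore unavailable here.

For Gaussian $X$, condition $A_3$ holds with $\Gamma=\Sigma$ and $U=0$. This is Stein's identity, or Gaussian integration by parts (Bogachev (1998)). It yields two nonparametric families of further examples.

* Let $X=X^\circ+\Gamma U$, where $X^\circ$ is Gaussian with covariance $\Gamma$ and $U$ is any independent centered $C^r$ process with enough moments. The identity follows by conditioning on $U$.
* Let $X$ have density $f$ with respect to $N(0,\Gamma)$, where $f$ is regular and $f$, $1/f$ and $\|\nabla f\|_{C^r}$ are bounded. Applying the Gaussian identity to $Ff$ and to $f$ gives $A_3$ with
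$$U=\nabla\log f(X)-E\nabla\log f(X). \tag{3.1}$$

Conditions $A_5$ and $A_6$ say that the effect vanishes at the boundary to exact order $\gamma$, so $\gamma=0$ is a jump and $\gamma=1$ a kink. They allow the slope to change sign in both $t$ and $x$. Linear models satisfy the Lipschitz bound for every $p$. The value $p=\gamma$ arises when $m$ is a functional of the tapered curve $d^\gamma1_{\mathcal T^c}\,x$ whose gradient is Lipschitz in sup norm. It also arises for additive functionals $\int_{\mathcal T^c}d(t)^\gamma g\{x(t),t\}\,dt$ when $\partial g/\partial x$ is uniformly Lipschitz.

Let $\mathcal P$ be the class of models (1.1) satisfying $A_1$–$A_6$. If $\hat{\mathcal T}$ and $\mathcal T$ have the same number of components, let $\rho(\hat{\mathcal T},\mathcal T)$ be the largest distance between corresponding endpoints, or zero if both sets are empty. Otherwise put $\rho=1$. Define
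$$\kappa=2\gamma+2a+1,\qquad\gamma_0=\min(\gamma,p,r),\qquad R_n=\inf_{\tilde{\mathcal T}}\sup_{\mathcal P}E\rho(\tilde{\mathcal T},\mathcal T),$$
where the infimum is over all estimators.

**THEOREM 1.** *There are $\epsilon_0\in(0,1/2]$, depending only on $(L,\ell,q)$, and a constant $K$ with the following property. For all $n\ge2$, $h\in(0,1]$ and $0<\epsilon\le\epsilon_0h^{\gamma-\gamma_0}$, the estimator of Section 2 satisfies*
$$\sup_{\mathcal P}\Pr\{\rho(\hat{\mathcal T},\mathcal T)>h\}\le\frac{\exp(\epsilon^{-K})}{nh^\kappa}.$$

**THEOREM 2.** *Suppose that $L$ exceeds a constant depending only on $(a,\gamma)$. There is a constant $K$ such that the following hold for all large $n$.*

*(i) If $\min(p,r)\ge\gamma$, then*
$$K^{-1}n^{-1/\kappa}\le R_n\le Kn^{-1/\kappa}.$$
*The estimator of Section 2 with $\epsilon=\epsilon_0$ attains the upper bound. The lower bound already holds for linear models with a known Gaussian predictor law and standard normal errors.*

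*(ii) If $\min(p,r)<\gamma$, then*
$$(\log n)^{-K}\le R_n\le(\log n)^{-1/K}.$$

*(iii) For all $p$ and $r$,*
$$\inf_{\tilde m}\sup_{\mathcal P}E\int(\tilde m-m)^2\,dP_X\ge(\log n)^{-K}.$$
*This bound already holds with a known Gaussian predictor law and a known null region.*

For example, take a predictor of Brownian roughness and an effect that ends abruptly, so that $a=1$ and $\gamma=0$. The requirement in Part (i) is then automatic. The endpoints are estimable at rate $n^{-1/3}$, whereas $m$ is not estimable at any polynomial rate.

In the regime of Part (i), the number of null intervals is correct with probability tending to one. Moving the estimated endpoints inward and outward by any vanishing amount of larger order than $n^{-1/\kappa}$ gives sets that bracket $\mathcal T$, again with probability tending to one.

These results concern rates. The number of strata is fixed in Part (i) but is very large, and we make no claim about numerical performance. We do not determine the power of the logarithm in Part (ii). The lower bounds in Parts (ii) and (iii) use bounded heteroscedastic errors, which $A_1$ permits.

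## 4. Proofs

The letter $K$ denotes a constant that may change from line to line and depends only on $q$, $\varphi$ and the parameters of $\mathcal P$. We write $K_L$ for one that depends only on $L$, and $K_\epsilon$ for a bound of the form $\exp(\epsilon^{-K})$. The upper bounds use four lemmas, in which $A_1$–$A_6$ are assumed.

**LEMMA 1.** *For each regular $F$, there is a unique $b(F)\in L^2$ with $\Sigma b(F)=\operatorname{cov}\{X,F(X)\}$. The residual $R_F=F(X)-EF(X)-\langle X-EX,b(F)\rangle$ is linear in $F$ and satisfies $ER_F^2\le EF(X)^2$. Moreover,*
$$b(F)=E\nabla F(X)+E(R_FU). \tag{4.1}$$

**Proof.** By $A_2$, $\Sigma$ is injective. The operator $Ag=E(\langle X,g\rangle U)$ is compact because $E\|X\|\|U\|<\infty$. Applying $A_3$ to linear functionals gives $\Sigma=\Gamma(\mathrm{Id}+A)$. Hence $\mathrm{Id}+A$ is injective, and it is invertible by the Fredholm alternative.

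The function $b=(\mathrm{Id}+A)^{-1}E\{\nabla F(X)+F(X)U\}$ therefore solves the required equation. It satisfies $b=E\nabla F(X)+E[\{F(X)-\langle X,b\rangle\}U]$, which is (4.1) since $EU=0$. Finally, $R_F$ is uncorrelated with $\langle X,b\rangle$, so $ER_F^2\le\operatorname{var}F(X)$. □

**LEMMA 2.** *Let $(X_i,Z_i)$ be independent copies of $(X,Z)$, and suppose that $\Sigma b=\operatorname{cov}(X,Z)$ for some $b\in L^2$. Put $v=(EZ^4)^{1/2}+\|b\|^2$. Then, for $\psi\in C_c^\infty(0,1)$,*
$$E\langle\hat b(Z)-b,\psi\rangle^2\le Kv\|\psi\|_{H^a}^2/n .$$

**Proof.** Each $W_i$ is centered with covariance $\Sigma$, and $\operatorname{tr}\Sigma\le L$. By $A_1$, $E\langle W_i,g\rangle^4\le2L\langle g,\Sigma g\rangle^2$. Expanding $\|W_i\|^2$ in an orthonormal basis and using the Cauchy–Schwarz inequality gives
$$E\|W_i\|^2\langle W_i,g\rangle^2\le2L^2\langle g,\Sigma g\rangle .$$
The residual $e_i'=V_i-\langle W_i,b\rangle$ has $E(e_i'W_i)=0$. Since $\langle b,\Sigma b\rangle\le\operatorname{var}Z$, it also has $E(e_i')^4\le Kv^2$.

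Put $u_i=g_i-b$ and $\sigma_i^2=E\langle u_i,\Sigma u_i\rangle$. Then $u_i=u_{i-1}+\lambda(e_i'-\langle W_i,u_{i-1}\rangle)W_i$, so
$$E\|u_i\|^2\le E\|u_{i-1}\|^2-(2\lambda-4\lambda^2L^2)\sigma_{i-1}^2+Kv .$$
As $4\lambda L^2=1$, summing gives $\sum_{i<n'}\sigma_i^2\le Kn'v$.

Now write $u_i=(\mathrm{Id}-\lambda\Sigma)u_{i-1}+\lambda\zeta_i$, where $\zeta_i$ is $(e_i'-\langle W_i,u_{i-1}\rangle)W_i$ minus its conditional mean given the earlier pairs. The $\zeta_i$ are martingale differences. The fourth-moment bounds give
$$E\langle\zeta_i,g\rangle^2\le K(v+\sigma_{i-1}^2)\langle g,\Sigma g\rangle .$$
With $S_j=\sum_{l<j}(\mathrm{Id}-\lambda\Sigma)^l$, we have
$$\sum_{i=0}^{n'-1}u_i=-S_{n'}b+\lambda\sum_{i=1}^{n'-1}S_{n'-i}\zeta_i .$$
The spectrum of $\lambda\Sigma$ lies in $[0,1]$, so $\|S_j\|\le j$ and $\|\lambda\Sigma S_j\|\le1$.

By $A_2$ and the Riesz representation theorem, $\psi=\Sigma^{1/2}f$ for some $f$ with $\|f\|^2\le L\|\psi\|_{H^a}^2$. Hence
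$$\|S_{n'}\psi\|^2\le n'\|f\|^2/\lambda,\qquad \lambda^2\langle S_j\psi,\Sigma S_j\psi\rangle\le\|f\|^2.$$
Orthogonality of martingale differences now gives $E\langle\sum_{i<n'}u_i,\psi\rangle^2\le Kn'v\|f\|^2$. Division by $n'^2$ completes the proof. □

**LEMMA 3.** *There are an event $\mathcal E$ with $\Pr(\mathcal E^c)\le K_\epsilon/n$ and random variables $\Xi(\psi)\ge0$ with $E\Xi(\psi)^2\le K_\epsilon\|\psi\|_{H^a}^2/n$ such that, on $\mathcal E$, for all $\psi\in C_c^\infty(0,1)$,*
$$|\hat N(\psi)-N(\psi)|\le K_L\epsilon\Big\{\int_{\mathcal T^c}d^{\gamma_0}|\psi|+(E\langle U,\psi\rangle^2)^{1/2}\Big\}+\Xi(\psi). \tag{4.2}$$

**Proof.** We have $\sum_kH_k\le1$, with equality when $\|x\|_\infty\le1/\epsilon$. Also $|\mathcal K|\le K_\epsilon$ and $\|\nabla H_k\|\le KD/\epsilon$.

Let $x_k$ interpolate the values $\epsilon k_j$ linearly between the cell midpoints, and be constant on the two outer half-cells. Put $X^*=1+\|X\|_{C^{1/L}}$. If $H_k(X)>0$, then $|\bar X_j-\epsilon k_j|\le\epsilon$ for all $j$, and so
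$$\|X-x_k\|_\infty\le\epsilon+(2/D)^{1/L}\|X\|_{C^{1/L}}\le\epsilon X^* . \tag{4.3}$$

First we bound the cancellation within strata. Put $m_\psi(x)=\langle\beta(x,\cdot),\psi\rangle$ and $\omega=L\int_{\mathcal T^c}d^{\gamma_0}|\psi|$. By $A_5$ and $d\le1$, the functional $m_\psi$ is $\omega$-Lipschitz and $|m_\psi(X)|\le\omega X^*$. For each $k$,
$$0\le E(H_k|m_\psi|)-|E(H_km_\psi)|\le2E\{H_k|m_\psi-m_\psi(x_k)|\},$$
where functionals are evaluated at $X$. Sum over $k$, and use (4.3) together with $1-\sum_kH_k(X)\le\epsilon X^*$. This gives
$$\Big|N(\psi)-\sum_k|E(H_km_\psi)|\Big|\le K_L\epsilon\omega . \tag{4.4}$$

Next we examine the centering. Put $q_k(c)=E\{H_k(m-c)^2\}$. Condition $A_5$ gives $|m(x)|\le L(1+\|x\|_\infty)^2$, so $EY^4\le K_L$ and $|m(x_k)|\le\bar c$. By (4.3), $|m(X)-m(x_k)|\le2L\epsilon X^{*2}$ whenever $H_k(X)>0$. Thus $\sum_kq_k\{m(x_k)\}\le K_L\epsilon^2$.

Let $\mathbb P_n$ denote a sample average. Uniformly over $|c|\le\bar c$, the sample version of $q_k(c)-q_k(0)=E\{H_k(c^2-2cY)\}$ has error at most
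$$\varrho_k=\bar c^2|(\mathbb P_n-E)H_k|+2\bar c\,|(\mathbb P_n-E)(YH_k)| .$$
Let $\mathcal E=\{\sum_k\varrho_k\le\epsilon^2\}$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le K_\epsilon/n$. On $\mathcal E$, the definition of $\hat c_k$ gives
$$\sum_kq_k(\hat c_k)\le\sum_k[q_k\{m(x_k)\}+2\varrho_k]\le K_L\epsilon^2 . \tag{4.5}$$

We now bound the bias due to $U$. For fixed numbers $c_k$, the functionals $F_k=(m-c_k)H_k$ are regular. Put $b_k(c_k)=b(F_k)-E\{(m-c_k)\nabla H_k\}$. Lemma 1 gives
$$\langle b_k(c_k),\psi\rangle=E(H_km_\psi)+E(R_{F_k}\langle U,\psi\rangle).$$
Let $s_k$ be the sign of the last term and put $F=\sum_ks_kF_k$. Since $\sum_kH_k\le1$, we have $F^2\le\sum_kH_k(m-c_k)^2$. Therefore
$$\sum_k|E(R_{F_k}\langle U,\psi\rangle)|=E(R_F\langle U,\psi\rangle)\le\Big\{\sum_kq_k(c_k)\Big\}^{1/2}(E\langle U,\psi\rangle^2)^{1/2}. \tag{4.6}$$
The number of strata does not enter this bound. It holds for every choice of $(c_k)$, so it may be evaluated at $(\hat c_k)$.

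Finally, $\hat b(Z)$ is linear in $Z$, so $\hat b_k-b_k(\hat c_k)$ equals
$$\{\hat b(YH_k)-b(mH_k)\}-\hat c_k\{\hat b(H_k)-b(H_k)\}-(\mathbb P_n-E)(Y\nabla H_k)+\hat c_k(\mathbb P_n-E)\nabla H_k .$$
Let $\Xi(\psi)$ be the sum over $k$ of the absolute inner products of these four terms with $\psi$, with $|\hat c_k|$ replaced by $\bar c$. By (4.1), $\|b(mH_k)\|$ and $\|b(H_k)\|$ are at most $K_\epsilon$. Lemma 2 bounds the first two terms, and the last two are centered sample means. Since $\|\psi\|\le\|\psi\|_{H^a}$, the stated bound on $E\Xi(\psi)^2$ follows. Combining (4.4)–(4.6) proves (4.2). □

**LEMMA 4.** *If $I$ is eligible and $|I|\ge h_j/2$, there is $s\in\Delta_j\mathbb Z$ with $[s-\Delta_j,s+\Delta_j]\subset I$ and*
$$N(\varphi_{s,\Delta_j})\ge\Delta_j|I|^\gamma/(2L).$$

**Proof.** Conditions $A_1$ and $A_5$ give
$$N(\psi)\le2L^2\int_{\mathcal T^c}d^\gamma|\psi| . \tag{4.7}$$
Take $I'$ from $A_6$, and sum $\varphi_{s,\Delta_j}$ over the grid points with $[s-\Delta_j,s+\Delta_j]\subset I'$. The sum differs from $1_{I'}$ by at most one, and only on a subset of $I'$ of measure at most $4\Delta_j$. On $I$ we have $d\le4|I|/\ell$. By the choice of $M$,
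$$\sum_sN(\varphi_{s,\Delta_j})\ge\frac{|I|^{\gamma+1}}L-8L^2\Delta_j(4/\ell)^q|I|^\gamma\ge\frac{|I|^{\gamma+1}}{2L}.$$
There are at most $|I|/\Delta_j$ terms, so one of them is as large as claimed. □

**Proof of Theorem 1:** We begin with the initial stage. For the probes in IN.1, the first term on the right of (4.2) is at most $K_L\epsilon\Delta_0$. This is at most $y_*/2$ when $\epsilon$ is below a constant depending on $(L,\ell,q)$. By Chebyshev's inequality, $\mathcal E$ occurs and all these probes satisfy $|\hat N-N|<y_*$, except on an event of probability $K_\epsilon/n$.

Outside that event, no point with $[s-\Delta_0,s+\Delta_0]\subset\mathcal T$ is flagged. By Lemma 4, every eligible interval of length at least $h_0$ contains a flagged point.

For each component $[u,v]$ of $\mathcal T$, the core $[u+\Delta_0,v-\Delta_0]$ therefore lies in an initial null interval. If $u=0$, that interval starts at zero. Otherwise $[u-h_0,u]$ contains a flagged point, and the interval starts within $h_0$ of $u$. The same applies to $v$, and different cores lie in different intervals.

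A component in IN.2 that meets no core can meet $\mathcal T$ only within $\Delta_0$ of its ends. If it were longer than $\ell/2$, it would contain an eligible interval of length $\ell/4$ with no flagged point, which is impossible. Thus the number of intervals is correct, and every initial endpoint has error at most $h_0$.

Next we analyze one refinement step. Let $\tau>0$ be a true left endpoint, and suppose that $|t_j-\tau|\le h_j$. By construction, $t_j\in\Delta_j\mathbb Z$. Each probe has the form $\Psi\{(t-t_j)/h_j\}$, where $\Psi$ is one of $3M+1$ fixed functions in $C_c^\infty(-3,2)$. It is therefore supported in $(\tau-4h_j,\tau+3h_j)\subset(0,1)$, and
$$\int|\psi_s|\le K'h_j,\qquad\|\psi_s\|_{H^a}^2\le Kh_j^{1-2a},$$
where $K'$ denotes a constant depending only on $(L,\ell,q)$. The correction in RE.2 is supported in $[\tau,\tau+3h_j]\subset\mathcal T$, so
$$N(\psi_s)=N(\varphi_{s,\Delta_j}).$$

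On the support of $\psi_s$ we have $d\le4h_j$. By Taylor's theorem, $U$ differs there from a polynomial of degree less than $q$ by at most $\|U\|_{C^r}(5h_j)^{\gamma_0}$. The probe annihilates that polynomial. Hence the first term on the right of (4.2) is at most $K'\epsilon h_j^{1+\gamma_0}$.

Put $a_j=\Delta_jh_j^\gamma$ and $y_j=\eta c_1a_j/2$. There is $\epsilon_1\in(0,1/2]$, depending only on $(L,\ell,q)$ and small enough for the initial stage, such that this term is at most $y_j/2$ whenever
$$\epsilon\le\epsilon_1h_j^{\gamma-\gamma_0}. \tag{4.8}$$

Although $t_j$ is random, at most $2M+1$ grid points lie within $h_j$ of $\tau$. Thus all the probes under consideration, for all endpoints, belong to a deterministic set of at most $K$ functions. They all satisfy $\Xi<y_j/2$, except on an event of probability at most
$$\frac{K_\epsilon h_j^{1-2a}}{nh_j^{2\gamma+2}}=\frac{K_\epsilon}{nh_j^\kappa}. \tag{4.9}$$

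Suppose, then, that $|\hat N(\psi_s)-N(\psi_s)|<y_j$ for every candidate. By (4.7), $N(\psi_s)\le c_2a_j$ for all $s$. Lemma 4 provides a candidate $s^*\in[\tau-h_j/2,\tau]$ with $N(\psi_{s^*})\ge c_1a_j$. Consequently,
$$c_1a_j/2\le\hat N(\psi_{s^*})\le\max_s\hat N(\psi_s)\le2c_2a_j .$$
Since $2\eta c_2=c_1/2$, the point $s^*$ passes the test in RE.3. A candidate $s\ge\tau+\Delta_j$ has $N(\psi_s)=0$, so it fails the test because $\hat N(\psi_s)<y_j\le\eta\max_{s'}\hat N(\psi_{s'})$. Therefore $|t_{j+1}-\tau|\le h_{j+1}$.

To conclude, let $j$ be the least index with $5h_j\le h$, so that $h_j\ge h_0h$. If $j>J$, then $h<1/n$ and the assertion is trivial. Otherwise, take $\epsilon_0=\epsilon_1h_0^q$. Then (4.8) holds at all levels up to $j$. Summing the geometric series (4.9) shows that every endpoint has $|t_j-\tau|\le h_j$, except with probability $K_\epsilon/(nh^\kappa)$.

Whatever happens at later levels, $|t_{i+1}-t_i|\le2h_i$. Hence $|t_J-\tau|\le5h_j\le h$. Since $5h_j\le\ell/4$, the estimated intervals remain nonempty and disjoint. □

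**Proof of Theorem 2, upper bounds:** In Part (i), $\gamma_0=\gamma$, so Theorem 1 applies with $\epsilon=\epsilon_0$ for every $h$. As $\kappa>1$,
$$E\rho\le\int_0^1\min\{1,K/(nh^\kappa)\}\,dh\le Kn^{-1/\kappa}.$$
In Part (ii), take $\epsilon=(\tfrac12\log n)^{-1/K}$, with $K$ from Theorem 1, and $h=(\epsilon/\epsilon_0)^{1/(\gamma-\gamma_0)}$. Then $E\rho\le h+n^{-1/2}h^{-\kappa}$, which is at most a negative power of $\log n$ for large $n$. □

We turn to the lower bounds. Let $P_0$ be the centered stationary Gaussian law with $\operatorname{var}\langle X,g\rangle=\|g\|_{H^{-a}}^2$. Its paths are Hölder of every order below $\min(a-1/2,1)$, and their Hölder norms have all moments. Thus the conditions on $X$ in $A_1$ hold for large $L$. Condition $A_2$ follows from Plancherel's identity and the Cauchy–Schwarz inequality, and $A_3$ holds with $U=0$.

Put $\beta_*(t)=(1/2-t)^\gamma1\{t<1/2\}$ and $m_*(x)=\langle x,\beta_*\rangle$. For $0<\delta<\ell/8$, put
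$$w(t)=\delta^\gamma w_0\{(t-1/2)/\delta\}.$$
Here $w_0$ is bounded, vanishes off $[0,1]$, is nonzero almost everywhere on $[0,1]$, and satisfies $2^{-\gamma}(1-u)^\gamma\le w_0(u)\le(1-u)^\gamma$ on $[1/2,1)$.

**LEMMA 5.** *Let $|m(0)|\le1$ and $\beta(x,t)=\beta_*(t)+\nu(x,t)+\mu(x)w(t)$. Suppose that $\nu$ vanishes for $t\notin[1/8,1/4]$, that $|\nu|\le4^{-\gamma}/2$, and that $\nu(\cdot,t)$ is $4^{-p}$-Lipschitz. Suppose also that one of the following holds:*

*(a) $\mu\equiv0$;*

*(b) $\mu\equiv1$;*

*(c) $p<\gamma$, $|\mu|\le1$, $E|\mu(X)|\ge1/4$, and $\mu$ is $\delta^{p-\gamma}$-Lipschitz.*

*Then $A_4$–$A_6$ hold once $L$ exceeds a constant depending on $\gamma$ and $\sup|w_0|$. The null region is $[1/2,1]$ in case (a) and $[1/2+\delta,1]$ otherwise.*

**Proof.** On $[0,1/2)$ we have $\beta_*/2\le\beta\le2\beta_*\le2d^\gamma$, and $d\ge1/4$ on the support of $\nu$. Every interval $I'\subset[0,1/2]$ therefore has $N(1_{I'})\ge|I'|^{\gamma+1}/(2\gamma+2)$. This settles case (a).

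In the other cases, $|w|\le Kd^\gamma$ and $d\le\delta$ on the support of $w$, which gives $A_5$. If an eligible interval has $|I|\ge2\delta$, take $I'=I\cap[0,1/2]$, whose length is at least $|I|/2$. If $|I|<2\delta$, then $I$ ends at $1/2+\delta$, and we take $I'$ to be its last quarter. There $w\ge2^{-\gamma}d^\gamma$, so $N(1_{I'})=E|\mu(X)|\int_{I'}w\ge|I|^{\gamma+1}/K$. □

We shall compare two priors on $\mathcal P$, under which the null regions are $[1/2,1]$ and $[1/2+\delta,1]$, respectively. The losses of any estimate against these two sets add up to at least $\delta$. Hence, if the two mixture laws of the sample are within $1/2$ in total variation,
$$R_n\ge\delta/4 . \tag{4.10}$$

**Proof of Theorem 2, Part (i), lower bound:** Let $w_0(u)=(1-u)^\gamma$ on $[1/2,1)$. On $[0,1/2)$, let it be the polynomial of degree less than $\lceil a\rceil$ for which all moments of $w_0$ of order less than $\lceil a\rceil$ vanish. This polynomial is nonzero. Since $\hat w_0(\omega)=O(|\omega|^{\lceil a\rceil})$ near zero,
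$$\|w\|_{H^{-a}}^2\le\delta^\kappa\int|\omega|^{-2a}|\hat w_0(\omega)|^2d\omega\le K\delta^\kappa .$$

Take $X\sim P_0$, standard normal errors, and the slopes $\beta_*$ and $\beta_*+w$. Both models lie in $\mathcal P$ by Lemma 5. The Kullback–Leibler divergence between their sample laws is $n\|w\|_{H^{-a}}^2/2$. This is at most $1/2$ when $\delta$ is a small multiple of $n^{-1/\kappa}$. Pinsker's inequality and (4.10) give the result. □

The remaining bounds use a smooth functional whose values at the sampled curves behave like independent noise.

**LEMMA 6.** *There is $K_0\ge1$, depending on $(a,r)$, such that the following holds for all large $n$, with $\Lambda_n=(\log n)^{K_0}$. For any $w\in L^2$, there are regular functionals $G_\theta$, indexed by a random $\theta$, and a symmetric relation between curves called separation, with these properties.*

*(a) $|G_\theta|\le1$, $\nabla G_\theta(x)$ vanishes off $[1/8,1/4]$, and*
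$$\|\nabla G_\theta(x)\|_{C^r}\le\Lambda_n,\qquad\|\nabla G_\theta(x)-\nabla G_\theta(x')\|_\infty\le\Lambda_n\|x-x'\|_\infty .$$

*(b) For each $\theta$, $G_\theta(X)$ and $\langle X,w\rangle$ are independent under $P_0$.*

*(c) Two independent draws from $P_0$ are separated with probability at least $1-n^{-5/2}$.*

*(d) At any finite set of pairwise separated curves, the values of $G_\theta$ are independent, each with mean zero and variance $1/2$.*

**Proof.** Put $D_n=\lceil3\log n\rceil$. Take $D_n+1$ bumps $\varphi_{s,\Delta}$ with disjoint supports in $[1/8,1/4]$, where $\Delta=1/\{16(D_n+1)\}$. By scaling, every $g$ in their span satisfies $\|g\|_{H^a}+\|g\|_{C^r}\le D_n^K\|g\|$. Since $\|g\|^2\le\|g\|_{H^a}\|g\|_{H^{-a}}$, it follows that $\|g\|_{C^r}\le D_n^{2K}\|g\|_{H^{-a}}$.

Choose $g_1,\dots,g_{D_n}$ in this span to be orthonormal and orthogonal to $w$ in $H^{-a}$. Under $P_0$, the vector $z(X)=(\langle X,g_j\rangle)_j$ is standard normal and independent of $\langle X,w\rangle$.

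We use a standard covering by shifted grids. For $l=0,\dots,D_n$, grid $l$ consists of the unit lattice cubes in $\mathbb R^{D_n}$, shifted by $l/(D_n+1)$ in every coordinate. Two curves are separated if their vectors $z$ lie in different cubes of every grid. A unit cube has normal probability at most $(2\pi)^{-D_n/2}$. Separation therefore fails with probability at most $(D_n+1)(2\pi)^{-D_n/2}\le n^{-5/2}$, which is (c).

Choose a smooth, $1$-periodic function $\phi$ with values in $[0,1]$ that vanishes near the integers and equals one at distance at least $1/\{2(D_n+1)\}$ from them. Its first two derivatives may be taken to be $O(D_n^2)$. Attach independent uniform variables on $[0,2\pi]$ to all cubes of all grids; these make up $\theta$. Let $\theta_l(z)$ be the variable attached to the cube of grid $l$ that contains $z$. Define
$$\Theta(z)=\sum_{l=0}^{D_n}\theta_l(z)\prod_{j=1}^{D_n}\phi\Big(z_j-\frac l{D_n+1}\Big),\qquad G_\theta(x)=\cos\Theta\{z(x)\}.$$
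Each product vanishes near the faces of its grid. Thus $\Theta$ is smooth, and its first and second partial derivatives are bounded by a fixed power of $D_n$. This proves (a), and (b) is immediate.

For a given $z$, each coordinate makes a factor differ from one for at most one value of $l$. There are $D_n$ coordinates and $D_n+1$ grids, so some product equals one. Hence $\Theta(z)$ is uniform modulo $2\pi$. Separated curves use disjoint sets of the uniform variables, which proves (d). □

In the next two proofs, put $\alpha=\Lambda_n^{-2}$. Given a functional $m$ with $|m-m_*|\le1$, we generate the response as
$$Y=m_*(X)+B,\qquad B\in\{-1,1\},\qquad E(B\mid X)=m(X)-m_*(X).$$
The error is then bounded by two, and observing $(X,Y)$ is equivalent to observing $(X,B)$. Densities of $(X,B)$ are taken with respect to the product of $P_0$ and the uniform law on $\{-1,1\}$.

**Proof of Theorem 2, Part (ii), lower bound:** Here $\gamma>0$, and we take $w_0(u)=\{u(1-u)\}_+^\gamma$. Put $\delta=\alpha^{K_1}$ with $K_1=\max\{6,2/(\gamma-\gamma_0)\}$. Then
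$$\|w\|\le\alpha^3,\qquad\delta^{\gamma-\gamma_0}\le\alpha^2 .$$
Let $\chi$ be smooth and odd, with $|\chi|\le1$, $|\chi'|\le1$, $\chi''$ bounded, and $\chi(u)=u$ for $|u|\le1/2$. Define $\xi(x)=\alpha^2\chi(\langle x,w\rangle/\alpha^2)$. Under $P_0$, the standard deviation of $\langle X,w\rangle$ is at most $\alpha^3$, so
$$P_0\{|\langle X,w\rangle|>\alpha^2/2\}\le2\exp\{-1/(8\alpha^2)\}=o(1/n). \tag{4.11}$$

Take $G_\theta$ from Lemma 6. Let $\Omega$ be the event that $X_1,\dots,X_n$ are pairwise separated. Its probability under $P_0$ tends to one. If two sample laws have the same density on $\Omega$, and one of them has predictor law $P_0$, their total variation distance therefore tends to zero.

*The case $\gamma_0=p$.* Let $X\sim P_0$, and compare $m_*$ with $m_\theta=m_*+\xi G_\theta$. The slope of $m_\theta$ has the form in Lemma 5, with
$$\nu=\xi\nabla G_\theta,\qquad\mu=\chi'(\langle x,w\rangle/\alpha^2)\,G_\theta .$$
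Both the supremum and the Lipschitz constant of $\nu$ are at most $2\alpha^2\Lambda_n$, which tends to zero. The Lipschitz constant of $\mu$ is at most $K\alpha+\Lambda_n\le\alpha^{-2}\le\delta^{p-\gamma}$.

By Lemma 6(c) and (d), the random variable $\int G_\theta^2\,dP_0$ has mean $1/2$ and variance at most $n^{-5/2}$. Together with $|G_\theta|\ge G_\theta^2$ and (4.11), this gives $\int|\mu|\,dP_0\ge1/4$ with $\theta$-probability tending to one. For those $\theta$, the model lies in $\mathcal P$ and has null region $[1/2+\delta,1]$. Conditioning the prior on this event changes the mixture by $o(1)$ in total variation.

The sample density under $m_\theta$ is $\prod_i\{1+B_i\xi(X_i)G_\theta(X_i)\}$. On $\Omega$, its average over $\theta$ is one, which is the density under $m_*$. Thus (4.10) applies.

*The case $\gamma_0=r$.* Let $X$ have density $f_\theta$ with respect to $P_0$, and let the regression be $m_\theta$, where
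$$f_\theta=1+2\alpha^{-1}\xi G_\theta,\qquad m_\theta=m_*+\alpha G_\theta .$$
Lemma 6(b) and the oddness of $\chi$ give $\int f_\theta\,dP_0=1$. Also $|f_\theta-1|\le2\alpha\le1/2$. Absolute moments are therefore at most $3/2$ times their values under $P_0$, and variances are at least half of theirs. Hence $A_1$ and $A_2$ hold for large $L$.

Since $\|w\|_{C^r}\le K\delta^{\gamma-r}$,
$$\sup_x\|\nabla f_\theta(x)\|_{C^r}\le2\alpha^{-1}(K\delta^{\gamma-r}+\alpha^2\Lambda_n)\to0 .$$
Thus $A_3$ follows from (3.1). By Lemma 5(a), these models lie in $\mathcal P$ and have null region $[1/2,1]$.

The sample density is
$$\prod_i\{1+2\alpha^{-1}\xi(X_i)G_\theta(X_i)\}\{1+\alpha B_iG_\theta(X_i)\}.$$
By Lemma 6(d), its average over $\theta$ equals $\prod_i\{1+B_i\xi(X_i)\}$ on $\Omega$. This is the density obtained when $X\sim P_0$ and $E(B\mid X)=\xi(X)$. Under that law, (4.11) shows that, with probability tending to one, all $n$ responses coincide with those of
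$$Y=\langle X,\beta_*+w\rangle+\{B-\xi(X)\}.$$
This is a linear model. By Lemma 5(b), it lies in $\mathcal P$ and has null region $[1/2+\delta,1]$. Again (4.10) applies.

In both cases $R_n\ge\delta/4$, and $\delta$ is a fixed negative power of $\log n$. □

**Proof of Theorem 2, Part (iii):** Apply Lemma 6 with $w=0$. Take $X\sim P_0$ and $m_\theta=m_*+\alpha G_\theta$. By Lemma 5(a), all these models lie in $\mathcal P$ for large $n$ and have null region $[1/2,1]$.

Let $X_{n+1}$ be a new curve. With probability tending to one, the $n+1$ curves are pairwise separated. Conditionally on such curves, $G_\theta(X_{n+1})$ is independent of the observed responses and has variance $1/2$. The Bayes risk of every estimator is therefore at least $\{1-o(1)\}\alpha^2/2$. Since $\alpha=(\log n)^{-2K_0}$, this gives Part (iii) and finishes the proof of Theorem 2. □
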